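\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{charter}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\Gi}{\mathsf{\Gamma}^{-1}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\mass}{\mathsf{a}}
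\newcommand{\prox}{\mathsf{prox}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\sffamily The Last Iterate of the Random Block-Coordinate\\
Forward-Backward Algorithm:\\
An $o(1/n^2)$ Residual Rate and a Sharp Sampling Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the parallel random block-coordinate forward-backward algorithm for
convex problems in Hilbert spaces, with independent draws from an arbitrary
sampling and with the stepsizes allowed by an expected separable
overapproximation. When a minimizer exists, we prove that the mean squared
fixed-point residual of the last iterate is $o(1/n^2)$, as for the deterministic
algorithm. The existing theory gives $o(1/n)$. Our bound for the last iterate
exceeds our bound for the average over the last epoch by a factor of order
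$\pp_{\min}^{-2\delta/(2+\delta)}$, where $\pp_{\min}$ is the smallest sampling
probability and $\delta\in\left]0,2\right[$ is the normalized stepsize. We prove
that this exponent is optimal, already for serial uniform sampling with conic
constraints. Thus, with $m$ blocks and the standard stepsizes, the worst-case
factor is $m^{2/3+o(1)}$. Without the nonsmooth term the exponent is at most
$\delta/2$. As applications, we obtain last-iterate $o(1/n)$ rates in expectation
for the duality gap of stochastic dual coordinate ascent with Lipschitz losses,
and for the squared infeasibility of the randomized Dykstra algorithm on
intersecting sets.
\end{abstract}

\section{Introduction and problem setting}

The appeal of random block-coordinate methods is that their stepsizes depend on
the smoothness of the objective along the sampled blocks, rather than on a global
Lipschitz constant \cite{Nes12,Ric16,Tap18}. Salzo and Villa \cite{SV} showed that
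these long steps preserve two of the three basic guarantees of the
forward-backward algorithm: weak convergence of the iterates and the rate $o(1/n)$
for the function values. The third guarantee is the rate $o(1/n^2)$ for the
squared fixed-point residual \cite{Dav16}. Unlike the error in function value, the
residual can be computed, and it controls optimality conditions and duality gaps.
The purpose of this paper is to find out what becomes of this third guarantee
under random sampling.

Let $\HH=\bigoplus_{i=1}^m\HH_i$, where each $\HH_i$ is a separable real Hilbert
space. The problem is
\begin{equation}
\label{eq:problem}
\underset{x\in\HH}{\text{minimize}}\;\;F(x)=f(x)+h(x),\qquad
h(x)=\sum_{i=1}^m h_i(x_i).
\end{equation}
Blocks are selected by a random vector $\varepsilon\in\{0,1\}^m$, and we write
$\varepsilon\odot v=(\varepsilon_iv_i)_{1\le i\le m}$. Our hypotheses are those of
\cite{SV}:
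\begin{enumerate}[{\rm H1}]
\item the function $f\colon\HH\to\R$ is convex and differentiable;
\item each $h_i\colon\HH_i\to\left]-\infty,+\infty\right]$ is proper, convex, and
lower semicontinuous;
\item $\varepsilon\neq0$ almost surely, and $\pp_i:=\PP(\varepsilon_i=1)>0$ for
all $i$.
\end{enumerate}
Smoothness enters only through the \emph{expected separable overapproximation} of
\cite{Ric16}: there are $\nu_1,\dots,\nu_m>0$ such that
\begin{enumerate}[{\rm S1}]
\item $(\forall\,x,v\in\HH)\quad\displaystyle
\EE[f(x+\varepsilon\odot v)]\le f(x)+\sum_{i=1}^m\pp_i
\Big(\scal{\nabla_if(x),v_i}+\frac{\nu_i}{2}\norm{v_i}^2\Big)$.
\end{enumerate}
For a \emph{serial} sampling, which selects one block at a time, S1 says that
$\nabla_if$ is $\nu_i$-Lipschitz continuous in the $i$-th block.

\begin{algorithm}
\label{algo}
Fix $x^0\in\dom h$ and stepsizes $\gamma_i>0$ with
$\delta:=\max_i\gamma_i\nu_i<2$. For $n\in\N$, draw a copy $\varepsilon^n$ of
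$\varepsilon$, independently of the past, and set
\begin{equation}
\bar x^{n+1}=\big(\prox_{\gamma_ih_i}(x_i^n-\gamma_i\nabla_if(x^n))\big)_{1\le i\le m},
\qquad x^{n+1}=x^n+\varepsilon^n\odot(\bar x^{n+1}-x^n).
\end{equation}
Only the selected blocks of $\bar x^{n+1}$ have to be computed.
\end{algorithm}

We study the mean squared \emph{fixed-point residual}
\begin{equation}
\mathcal R_n=\EE\bigg[\sum_{i=1}^m\frac1{\gamma_i}\norm{x_i^n-\bar x_i^{n+1}}^2\bigg].
\end{equation}
If $h=0$, it equals $\EE[\sum_i\gamma_i\norm{\nabla_if(x^n)}^2]$. In the
deterministic case the map $x^n\mapsto\bar x^{n+1}$ is nonexpansive. The residual
therefore decreases, and any bound on its averages passes to the last iterate.
This argument is not available under S1. For instance, for serial sampling,
$f(x)=(x_1+\dots+x_m)^2/2$, $h=0$, and $\gamma_i=1$, the map is linear with an
eigenvalue $1-m$. The results of \cite{SV} yield the rate $o(1/n^2)$ for
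$\min_{k\le n}\mathcal R_k$, but only $o(1/n)$ for $\mathcal R_n$.

\subsection{Main contributions and comparison to previous work}

Assume H1--H3 and S1, let $\pp_{\min}=\min_i\pp_i$, and set
\begin{equation}
\label{eq:D}
D=\frac{\max\{1,(2-\delta)^{-1}\}}{\pp_{\min}},\qquad T=\lceil D\rceil,\qquad
\theta=\frac{2\delta}{2+\delta}.
\end{equation}
We call $T$ consecutive iterations an \emph{epoch}. If $F$ has a minimizer, we
measure the initial error by
\begin{equation}
\label{eq:R}
R^2=\min_{z\in\argmin F}\sum_{i=1}^m\frac{\norm{x_i^0-z_i}^2}{\gamma_i\pp_i}
+2D\big(F(x^0)-\min F\big).
\end{equation}
Our results are the following.
\begin{itemize}
\item If $F$ has a minimizer, then $\mathcal R_n=o(1/n^2)$. Moreover, for
$n\ge2T$,
\begin{equation*}
\frac1T\sum_{k=n+1-T}^{n}\mathcal R_k\le\frac{32\,DR^2}{n^2}
\qquad\text{and}\qquad
\mathcal R_n\le T^{\theta}\,\frac{128\,DR^2}{n^2}.
\end{equation*}
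If $F$ is merely bounded from below, then $\mathcal R_n=o(1/n)$. See
Theorem~\ref{thm:main}.
\item The exponent $\theta$ is optimal for every $\delta\in\left]0,2\right[$.
Given $\theta'<\theta$, for all large $m$ and every $n\ge m$ there is a
finite-dimensional problem with conic constraints on which serial uniform
sampling gives $\mathcal R_n\ge m^{1+\theta'}R^2/n^2$. See
Theorem~\ref{thm:lower}.
\item If $h=0$, the upper bound holds with $\delta/2<\theta$ in place of $\theta$.
Hence constraints make the worst case polynomially worse in the number of blocks.
\end{itemize}

We now relate these results to the literature.
1) To the best of our knowledge, a last-iterate bound of order $1/n^2$ is new even
for the randomized coordinate descent method of \cite{Nes12} on general smooth
convex functions. For a fixed problem, it lowers the number of iterations that
guarantees $\mathcal R_n^{1/2}\le\epsilon$ from order $\epsilon^{-2}$ to order
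$\epsilon^{-1}$. The fixed-point analysis of \cite{Com15} gives convergence for
stepsizes tied to the global Lipschitz constant. Tran-Dinh and Luo \cite{Tra23}
obtain $o(1/n^2)$ for a different, accelerated, block-coordinate scheme under a
cocoercivity assumption.
2) Our proof shows that the curve $n\mapsto\EE[F(x^n)]$ is \emph{approximately
convex} on scales longer than an epoch. This follows from a form of the abstract
convergence principle of \cite{SV}, tested at one particular point
(Theorem~\ref{thm:principle}). Convexity of this curve for deterministic gradient
descent is studied in \cite{Bar25}. Test points built from the trajectory are a
known tool for last-iterate bounds on function values \cite{ShZ13,Zam23}; see
\cite{Vai26} for recent bounds of that kind for stochastic proximal methods. Our
test point involves the conditional mean of a \emph{future} iterate.
3) Within an epoch we obtain bounds that do not depend on the sampling. For
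$\delta=1$ their decay exponent is $1/3$, as in the analysis of the pure greedy
algorithm by DeVore and Temlyakov \cite{DeV96}, whose argument
Proposition~\ref{p:composite} resembles. For $h=0$ the exponent is $1-\delta/2$,
which also appears in \cite{Att25} for stochastic gradient descent under
interpolation.
4) For stochastic dual coordinate ascent with Lipschitz losses, the $O(1/n)$
duality gap of \cite{Sha13} is proved for an averaged or randomly chosen iterate.
For the last iterate, the certificates of \cite{Dun16}, which are used in
\cite{SV}, give the order $1/\sqrt n$. We obtain $o(1/n)$.

Section~\ref{sec:notation} collects some preliminaries. The upper bounds are
proved in Section~\ref{sec:analysis}. Section~\ref{sec:lower} presents the
worst-case problem, whose trajectory is analyzed in Appendix~\ref{sec:app}.
Applications are in Section~\ref{sec:applications}.

\section{Notation and background}
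\label{sec:notation}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and use on $\HH$ the two norms
\begin{equation*}
\norm{x}_{\Gi}^2=\sum_{i=1}^m\frac{\norm{x_i}^2}{\gamma_i},\qquad
\norm{x}_{\WW}^2=\sum_{i=1}^m\frac{\norm{x_i}^2}{\gamma_i\pp_i}.
\end{equation*}
In connection with Algorithm~\ref{algo}, $\mathfrak X_n$ is the sigma-algebra
generated by $\varepsilon^0,\dots,\varepsilon^{n-1}$. The variables $x^n$ and
$\bar x^{n+1}$ are $\mathfrak X_n$-measurable and take finitely many values, all
in $\dom h$. We set $F_n=\EE[F(x^n)]$ and $c=1-\delta/2$.

\begin{fact}
\label{f:seq}
If $(a_n)_{n\in\N}$ is nonnegative, decreasing, and has a finite sum $S$, then
$a_n\le S/(n+1)$ and $a_n=o(1/n)$.
\end{fact}

The next fact is an instance of the smoothing technique of \cite{Nes05}.

\begin{fact}
\label{f:max}
Let $(M_l)_l$ be finitely many positive numbers, and define
\begin{equation*}
\Theta(g)=\max\Big\{\sum_l\Big(\lambda_lg_l-\frac{M_l}{2}\lambda_l^2\Big)
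\;\Big\vert\;\lambda_l\ge0,\ \sum_l\lambda_l=1\Big\}.
\end{equation*}
Then $\Theta$ is convex, differentiable, and nondecreasing in each variable. Its
gradient at $g$ is the maximizer $\lambda$, and
$\Theta(g+g')\le\Theta(g)+\scal{\lambda,g'}+\sum_l(g_l')^2/(2M_l)$. Moreover,
\begin{equation}
\label{eq:inactive}
g_j-g_l\ge M_j\ \text{ for some }j\quad\Rightarrow\quad\lambda_l=0.
\end{equation}
\end{fact}

To see \eqref{eq:inactive}, note that $\lambda_l=(g_l-\tau)_+/M_l$ for a
multiplier $\tau$, and that $\lambda_j\le1$ forces $\tau\ge g_j-M_j$.

\section{Convergence analysis}
\label{sec:analysis}

We compare the mean decrease in the last iteration with the mean decrease over a
longer window. Section~\ref{sec:principle} passes from a long window to the last
epoch, and Section~\ref{sec:epoch} passes from the last epoch to the last
iteration.

\subsection{An abstract principle for the convexity of the mean values}
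\label{sec:principle}

Condition P2 below is the integrated form of the quasi-Fej\'er inequality in
\cite[Theorem~4.1]{SV}, with an error term proportional to the decrease of the
objective.

\begin{theorem}
\label{thm:principle}
Let $\Phi$ be a proper, convex, and lower semicontinuous function on a separable
real Hilbert space. Let $(x^n)_{n\in\N}$ be square integrable and adapted to a
filtration $(\mathfrak X_n)_{n\in\N}$, with $x^0$ constant and each $\Phi(x^n)$
integrable. Set $\Phi_n=\EE[\Phi(x^n)]$ and assume the following.
\begin{enumerate}[{\rm P1}]
\item The sequence $(\Phi_n)_{n\in\N}$ is decreasing.
\item There are $a>0$ and $D\ge1$ such that, for every $n$ and every square
integrable $\mathfrak X_n$-measurable $z$ with $\Phi(z)$ integrable,
\begin{equation*}
\EE\norm{x^{n+1}-z}^2\le\EE\norm{x^n-z}^2+a\big(\EE[\Phi(z)]-\Phi_n\big)
+aD(\Phi_n-\Phi_{n+1}).
\end{equation*}
\end{enumerate}
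Then the following hold.
\begin{enumerate}[{\rm (i)}]
\item\label{pr:i} For all integers $t,s,N$ with $D\le t\le s\le N$,
\begin{equation*}
\frac{\Phi_{N-t}-\Phi_N}{t}\le8\,\frac{\Phi_{N-s}-\Phi_N}{s}.
\end{equation*}
\item\label{pr:ii} If $\Phi$ is bounded from below, then
$\Phi_n-\Phi_{n+1}=o(1/n)$.
\item\label{pr:iii} If $\Phi$ has a minimizer $z$, then
$\Phi_n-\Phi_{n+1}=o(1/n^2)$ and
\begin{equation*}
(\forall\,n\in\N)\qquad
\Phi_n-\min\Phi\le\frac{\norm{x^0-z}^2/a+D(\Phi_0-\min\Phi)}{n+1}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{pr:i}: Fix $N$ and set $u_s=\Phi_{N-s}-\Phi_N$ and $U_s=u_1+\dots+u_s$. Given
$s\in[N]$, let $J=N-s$ and
\begin{equation*}
z=\frac12\big(x^J+\EE[x^N\,\vert\,\mathfrak X_J]\big).
\end{equation*}
The conditional Jensen inequality gives
\begin{equation*}
\EE[\Phi(z)]\le\frac{\Phi_J+\Phi_N}{2},\qquad
\EE\norm{x^N-z}^2\ge\EE\norm{\EE[x^N\,\vert\,\mathfrak X_J]-z}^2=\EE\norm{x^J-z}^2.
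\end{equation*}
Here $\Phi(z)$ is integrable, since $\Phi$ has a continuous affine minorant.
Summing P2 over $n=J,\dots,N-1$, we obtain the Hermite--Hadamard type inequality
\begin{equation}
\label{eq:HH}
U_s\le\Big(\frac s2+D\Big)u_s.
\end{equation}
Hence $U_{s-1}=U_s-u_s\le U_s(s+2D-2)/(s+2D)$. This means that
$U_s/((s+2D)(s+2D-1))$ is nondecreasing in $s$. If $s\ge2t$, then P1,
\eqref{eq:HH}, and $D\le t$ yield
\begin{equation*}
t\,u_t\le U_{2t}\le\frac{(2t+2D)^2\,U_s}{(s+2D)(s+2D-1)}\le\frac{8t^2}{s}\,u_s.
\end{equation*}
If $t\le s<2t$, then $u_t/t\le2u_s/s$ by P1.

\ref{pr:ii}--\ref{pr:iii}: Apply \ref{pr:i} with $N=n+1$, $t=\lceil D\rceil$, and
$s=n+1-\lceil n/2\rceil$. For large $n$ we get
\begin{equation*}
\Phi_n-\Phi_{n+1}\le\frac{16\lceil D\rceil}{n}
\big(\Phi_{\lceil n/2\rceil}-\Phi_{n+1}\big).
\end{equation*}
The last factor tends to zero if $\Phi$ is bounded from below. If $z$ is a
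minimizer, P2 gives
$\sum_n(\Phi_n-\min\Phi)\le\norm{x^0-z}^2/a+D(\Phi_0-\min\Phi)$. As in \cite{SV},
Fact~\ref{f:seq} then gives the stated bound and shows that the last factor is
$o(1/n)$.
\end{proof}

To apply the principle to Algorithm~\ref{algo}, recall that
$s_i^n:=(x_i^n-\bar x_i^{n+1})/\gamma_i-\nabla_if(x^n)$ belongs to
$\partial h_i(\bar x_i^{n+1})$. Define the nonnegative quantities
\begin{gather*}
r_i^n=\frac{\norm{x_i^n-\bar x_i^{n+1}}^2}{\gamma_i},\qquad
e_i^n=h_i(x_i^n)-h_i(\bar x_i^{n+1})-\scal{s_i^n,x_i^n-\bar x_i^{n+1}},\\
\rho_n=\sum_{i=1}^m\pp_i\EE[r_i^n],\qquad
\bar e_n=\sum_{i=1}^m\pp_i\EE[e_i^n],\qquad
\Delta_n=\sum_{i=1}^m\EE\Big[e_i^n+\frac{r_i^n}{2}\Big].
\end{gather*}
Note that $\mathcal R_n\le2\Delta_n$. The subgradient inequality reads
\begin{equation}
\label{eq:block}
(\forall\,y\in\HH_i)\quad
h_i(x_i^n)-h_i(y)+\scal{\nabla_if(x^n),x_i^n-y}
\le e_i^n+\frac{\scal{x_i^n-\bar x_i^{n+1},x_i^n-y}}{\gamma_i},
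\end{equation}
with equality at $y=\bar x_i^{n+1}$. The next lemma is essentially
\cite[Proposition~4.6]{SV}. We prove it because we need to keep the terms $e_i^n$.

\begin{lemma}
\label{lem:onestep}
Assume {\rm H1--H3} and {\rm S1}. Then, for every $n\in\N$,
\begin{equation}
\label{eq:descent}
F_n-F_{n+1}\ge\bar e_n+c\rho_n\ge\Delta_n/D.
\end{equation}
Moreover, {\rm P1} and {\rm P2} hold for $\Phi=F$ in the norm $\norm{\cdot}_\WW$,
with $a=2$ and $D$ as in \eqref{eq:D}.
\end{lemma}

\begin{proof}
By S1 and the equality case of \eqref{eq:block},
\begin{equation*}
\EE[F(x^n)-F(x^{n+1})\,\vert\,\mathfrak X_n]\ge
\sum_{i=1}^m\pp_i\Big(e_i^n+r_i^n-\frac{\gamma_i\nu_i}{2}r_i^n\Big),
\end{equation*}
which gives \eqref{eq:descent} and P1. Next let $z$ be $\mathfrak X_n$-measurable.
By \eqref{eq:block} and the convexity of $f$,
\begin{align*}
\EE[\norm{x^{n+1}-z}_\WW^2\,\vert\,\mathfrak X_n]-\norm{x^n-z}_\WW^2
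&=\norm{\bar x^{n+1}-z}_{\Gi}^2-\norm{x^n-z}_{\Gi}^2\\
&\le2\big(F(z)-F(x^n)\big)+\sum_{i=1}^m(2e_i^n+r_i^n).
\end{align*}
Taking expectations and using \eqref{eq:descent}, we obtain P2.
\end{proof}

\subsection{Estimates within an epoch}
\label{sec:epoch}

Theorem~\ref{thm:principle} leaves open the possibility that most of the decrease
in an epoch occurs in its last iteration. The next two results limit this
concentration.

\begin{proposition}
\label{p:composite}
Assume {\rm H1--H3} and {\rm S1}, and let $\alpha=1-\theta=c/(2-c)$. Then, for all
integers $1\le s\le N$,
\begin{equation}
\label{eq:epoch}
F_{N-1}-F_N\le4s^{-\alpha}(F_{N-s}-F_N).
\end{equation}
\end{proposition}

\begin{proof}
Let $j<N$ and apply \eqref{eq:block} with $n=j$ and $y=x_i^N$. If block $i$ is not
selected in the iterations $j,\dots,N-1$, then $x_i^N=x_i^j$ and the term $e_i^j$
can be omitted. Hence, by the convexity of $f$,
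\begin{equation*}
F(x^j)-F(x^N)\le\sum_{k=j}^{N-1}\sum_{i=1}^m\varepsilon_i^k
\Big(e_i^j+\frac{\scal{x_i^j-\bar x_i^{j+1},x_i^k-\bar x_i^{k+1}}}{\gamma_i}\Big).
\end{equation*}
The term in parentheses is independent of $\varepsilon^k$. Taking expectations and
using the Cauchy--Schwarz inequality, we get
\begin{equation}
\label{eq:forward}
F_j-F_N\le(N-j)\bar e_j+\sum_{k=j}^{N-1}\sqrt{\rho_j\rho_k}.
\end{equation}
Now set
\begin{equation*}
u_s=F_{N-s}-F_N,\qquad y_s=\sqrt{\rho_{N-s}},\qquad Y_s=\sum_{l=1}^sy_l,\qquad
\Psi_s=u_s-\frac{\alpha Y_s^2}{2s}.
\end{equation*}
Let $s\ge2$ and $q=Y_s/s$. Inequality \eqref{eq:forward} says that
$\bar e_{N-s}\ge u_s/s-qy_s$. Since $\bar e_{N-s}\ge0$ and $\alpha\le1$,
\eqref{eq:descent} gives
\begin{equation*}
u_s-u_{s-1}\ge\alpha\Big(\frac{u_s}{s}-qy_s\Big)+cy_s^2.
\end{equation*}
Moreover,
$Y_{s-1}^2/(s-1)\ge2qY_{s-1}-(s-1)q^2=Y_s^2/s-2qy_s+q^2$. Combining the two
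inequalities and using $\alpha(1+\alpha)/2=\alpha^2/c$, we obtain
\begin{equation*}
\Psi_s-\Psi_{s-1}\ge\frac\alpha s\Psi_s+cy_s^2-2\alpha qy_s
+\frac{\alpha(1+\alp)}{2}q^2
=\frac\alpha s\Psi_s+c\Big(y_s-\frac{\alpha q}{c}\Big)^2.
\end{equation*}
Finally, $\Psi_1\ge u_1/2$, because $cy_1^2\le u_1$ and $\alpha\le c$. Therefore
\begin{equation*}
u_s\ge\Psi_s\ge\frac{u_1}{2}\prod_{l=2}^s\Big(1-\frac\alpha l\Big)^{-1}
\ge\frac{u_1}{2}\Big(\frac{s+1}{2}\Big)^{\alpha}\ge\frac{s^\alpha u_1}{4}.
\qedhere
\end{equation*}
\end{proof}

\begin{proposition}
\label{p:smooth}
If in addition $h=0$, then \eqref{eq:epoch} holds with $\alpha=c=1-\delta/2$.
\end{proposition}

\begin{proof}
Let $C(j,k)=\sum_i\pp_i\gamma_i\EE\scal{\nabla_if(x^j),\nabla_if(x^k)}$, so that
$C(k,k)=\rho_k$. Convexity at $x^j$ gives
\begin{equation}
\label{eq:rows}
F_j-F_N\le\sum_{k=j}^{N-1}C(j,k).
\end{equation}
We now bound the sums over $j$. Write $\pp=(\pp_i)_{1\le i\le m}$. Applying S1 at
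$y-\pp\odot v$, and then convexity, we have for all $y,v\in\HH$
\begin{equation*}
\EE[f(y+(\varepsilon-\pp)\odot v)]\le f(y)+\frac12\sum_{i=1}^m\pp_i\nu_i\norm{v_i}^2.
\end{equation*}
Let $J=N-s$ and $y^J=x^J$, and define
$y^{j+1}=y^j+(\varepsilon^j-\pp)\odot(\bar x^{j+1}-x^j)$ for $j\ge J$. Then
$y_i^k-x_i^k=\sum_{j=J}^{k-1}\pp_i\gamma_i\nabla_if(x^j)$. Convexity at $x^k$ and
the last inequality give
\begin{equation*}
F_k+\sum_{j=J}^{k-1}C(j,k)\le\EE[f(y^k)]\le F_J+\frac\delta2\sum_{j=J}^{k-1}\rho_j.
\end{equation*}
By \eqref{eq:descent} and $1+\delta/(2c)=1/c$, it follows that
\begin{equation}
\label{eq:columns}
\sum_{j=J}^{k}C(j,k)\le\frac{F_J-F_{k+1}}{c}.
\end{equation}
Set $u_s=F_{N-s}-F_N$ and $U_s=u_1+\dots+u_s$. Summing \eqref{eq:rows} over
$J\le j<N$ and \eqref{eq:columns} over $J\le k<N$, we get
$cU_s\le su_s-U_{s-1}$. This can be written either as
$(1+c)U_s\le(s+1)u_s$ or as $(s-c)U_s\ge(s+1)U_{s-1}$. The second form gives
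$U_s\ge((s+1)/2)^{1+c}u_1$, and then the first gives $u_s\ge s^cu_1/4$.
\end{proof}

\subsection{The rate for the last iterate}

\begin{theorem}
\label{thm:main}
Assume {\rm H1--H3} and {\rm S1}, let $(x^n)_{n\in\N}$ be generated by
Algorithm~\ref{algo}, and let $D$, $T$, and $\theta$ be as in \eqref{eq:D}. Then
the following hold.
\begin{enumerate}[{\rm (i)}]
\item\label{main:i} For $0\le k\le n$ and $s=n+1-k$,
\begin{equation*}
\frac{\mathcal R_n}{2D}\le\frac{\Delta_n}{D}\le F_n-F_{n+1}
\le32\min\{s,T\}^{\theta}\,\frac{F_k-F_{n+1}}{s}.
\end{equation*}
\item\label{main:ii} If $F$ is bounded from below, then $\Delta_n$ and
$\mathcal R_n$ are $o(1/n)$.
\item\label{main:iii} If $F$ has a minimizer, then $\Delta_n$ and $\mathcal R_n$
are $o(1/n^2)$. Moreover, with $R$ as in \eqref{eq:R},
\begin{align}
\label{eq:last}
\mathcal R_n\le2\Delta_n&\le128\min\{n,T\}^{\theta}\,\frac{DR^2}{n^2}&&(n\ge1),\\
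\label{eq:average}
\frac1T\sum_{k=n+1-T}^n\mathcal R_k&\le32\,\frac{DR^2}{n^2}&&(n\ge2T).
\end{align}
\end{enumerate}
If $h=0$, then $\theta$ can be replaced by $\delta/2$ throughout.
\end{theorem}

\begin{proof}
\ref{main:i}: The first two inequalities were seen above. Let $N=n+1$,
$u_l=F_{N-l}-F_N$, and $t=\min\{s,T\}$. Proposition~\ref{p:composite} gives
$u_1\le4t^\theta u_t/t$. If $t<s$, then $u_t/t\le8u_s/s$ by
Lemma~\ref{lem:onestep} and Theorem~\ref{thm:principle}\ref{pr:i}. When $h=0$, use
Proposition~\ref{p:smooth} instead.

\ref{main:ii}--\ref{main:iii}: The asymptotic rates follow from
\eqref{eq:descent} and Theorem~\ref{thm:principle}. For $n\ge1$ take
$k=\lceil n/2\rceil$. Then $n/2\le s\le n$, and
Theorem~\ref{thm:principle}\ref{pr:iii} gives $u_s\le R^2/n$. So \eqref{eq:last}
follows from \ref{main:i}. If $n\ge2T$, then $s\ge T$, and the left side of
\eqref{eq:average} is at most $2Du_T/T\le16Du_s/s$.
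\end{proof}

\paragraph{Discussion.}
\setlist[description]{font=\normalfont\itshape}
\begin{description}[leftmargin=0cm]
\item[A substitute for monotonicity.]
With the notation of the proof, \eqref{eq:forward} and \eqref{eq:descent} give
$u_s\le s\bar e_k+(s\rho_ku_s/c)^{1/2}$. Hence $u_s/s\le2\bar e_k+\rho_k/c$, and
Theorem~\ref{thm:main}\ref{main:i} yields
\begin{equation*}
(\forall\,k\le n)\qquad F_n-F_{n+1}\le64\,c^{-2}\,T^\theta\,(F_k-F_{k+1}).
\end{equation*}
Thus the mean progress per iteration can grow only by a bounded factor, over any
time horizon and even if $\inf F=-\infty$.
\item[Serial sampling.]
For serial uniform sampling and $\gamma_i=1/\nu_i$ we have $D=T=m$. The factor
separating \eqref{eq:last} from \eqref{eq:average} is then of order $m^{2/3}$, or
$m^{1/2}$ if $h=0$. It disappears if the algorithm is stopped at a uniformly
random iteration of its last epoch.
\item[Other stochastic methods.]
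Let $f$ be convex and $L$-smooth, and let $x^{n+1}=x^n-\gamma G^n$. Suppose that
$G^n$ has conditional mean $\nabla f(x^n)$ and conditional second moment at most
$M\norm{\nabla f(x^n)}^2$. If $0<\gamma LM<2$, then P1 and P2 hold with
$a=2\gamma$ and $D=\max\{1,M/(2-\gamma LM)\}$. Hence
$\EE\norm{\nabla f(x^n)}^2=o(1/n^2)$ whenever $f$ has a minimizer.
\end{description}

\section{Optimality of the sampling exponent}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $\delta\in\left]0,2\right[$ and $\theta'<2\delta/(2+\delta)$. There exists
$m_0$ with the following property. For all integers $n\ge m\ge m_0$ there is an
instance of \eqref{eq:problem}, with $m$ finite-dimensional blocks, such that:
\begin{enumerate}[{\rm (i)}]
\item {\rm H1} holds, each $h_i$ is the indicator function of a closed convex
cone, and $F$ has a minimizer;
\item {\rm S1} holds with $\nu_i=\delta$ for the serial uniform sampling;
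\item Algorithm~\ref{algo} with this sampling, $\gamma_i=1$, and $x^0=0$ satisfies
\begin{equation*}
\mathcal R_n\ge m^{1+\theta'}\,\frac{R^2}{n^2}>0.
\end{equation*}
\end{enumerate}
\end{theorem}

In this setting $D$ and $T$ are of order $m$, so the exponent in \eqref{eq:last}
cannot be lowered.

We first describe the idea. The function $f$ is a smoothed maximum of convex
pieces, which become active one after another during the last epoch. While piece
$l$ is active, a selected block advances by about $t_l$. Curvature absorbs a
fraction $\kappa\approx\delta/2$ of the resulting gain $t_l^2$, and the conic
constraint moves this loss into the linear part of the piece. Earlier pieces do
not record the loss, so they fall faster than the active one. This leaves room for
a steeper piece, and $t_l$ grows geometrically. Auxiliary variables serve as
clocks, so that the steepest piece is active at the prescribed iteration $n$.

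\subsection{The construction}

\paragraph{Constants.}
Choose $\kappa\in\left]0,\delta/2\right[$,
$\vartheta\in\left]0,\kappa/(1+\kappa)\right[$, and $\mu\in\left]0,1/2\right[$
such that
\begin{equation}
\label{eq:exponent}
2\vartheta(1-2\mu)-2\mu>\theta'.
\end{equation}
Fix $\delta'\in\left]2\kappa,\delta\right[$,
$\varrho\in\left]\kappa/\delta',1/2\right[$, and an integer $q>2/\mu$. Then take
$\zeta>0$ so small that
\begin{gather}
\label{eq:zeta}
100\,\zeta\le\min\{\kappa,1-\kappa\},\qquad 1-2\zeta>2\varrho,\qquad
\varrho>(1+\zeta)\kappa/\delta',\\
\label{eq:series}
\sum_{i\ge1}(1+\zeta)^{i(1-1/\vartheta)}\ge
(1-\kappa+6\zeta)\sum_{i\ge1}(1+\zeta)^{i(2-1/\vartheta)}.
\end{gather}
The last condition can be met. Indeed, as $\zeta\to0$ the two series, multiplied
by $\zeta$, tend to $\vartheta/(1-\vartheta)$ and $\vartheta/(1-2\vartheta)$, and
$1-2\vartheta>(1-\kappa)(1-\vartheta)$. Finally, let $\eta=\zeta^2/(32q)$.

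From now on $m$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to
$m\to\infty$ and depend only on the constants just chosen. Set
\begin{equation*}
\Lambda=\log m,\qquad\sigma=m^\mu,\qquad t_l=(1+\zeta)^{l-1},\qquad
N_l=m^{1-\mu}\,t_l^{-1/\vartheta},
\end{equation*}
and let $L$ be the largest integer with $N_L\ge m^\mu$. Then $L=O(\Lambda)$ and
$t_L$ is of order $m^{\vartheta(1-2\mu)}$. Since $\vartheta<1/2$, both
$\sum_lN_l$ and $\sum_lN_lt_l^2$ are $O(N_1)$. Put
\begin{equation*}
K=\lfloor N_1+\dots+N_{L-1}+N_L/2\rfloor=O(m^{1-\mu}),\qquad n_0=n-K\ge1.
\end{equation*}

\paragraph{Blocks and constraints.}
Euclidean norms are denoted by $\abs{\cdot}$. For
$\xi=(\xi_j^0,\xi_j')_{j\in[L]}\in(\R\times\R^m)^L$, we call $(\xi_j^0,\xi_j')$ the
$j$-th \emph{slot} of $\xi$, and $\mass(\xi)=\sum_j\xi_j^0$ its \emph{mass}. Let
\begin{equation*}
\mathcal K=\{\xi\;\vert\;\abs{\xi_j'}\le\xi_j^0\text{ for all }j\in[L]\}.
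\end{equation*}
For $\abs{v}\le1$, let $\omega_j(v)$ have slot $j$ equal to $(1,v)$ and all other
slots zero. These vectors generate the cone $\mathcal K$. They have mass one, and
their pairwise Euclidean scalar products lie in $[0,2]$.

A block is a pair $x_i=(\xi_i,\chi_i)$, where $\xi_i\in(\R\times\R^m)^L$ and
$\chi_i=(\chi_{i,0},\dots,\chi_{i,L})\in\R^{L+1}$. Its Hilbert norm is given by
\begin{equation*}
\norm{x_i}^2=\mass(\xi_i)^2+\eta\abs{\xi_i}^2+\abs{\chi_i}^2.
\end{equation*}
We let $h_i$ be the indicator function of $\mathcal K\times\R^{L+1}$.

\paragraph{The smooth term.}
Fix $w^0\in\R^m$ with $\abs{w^0}=\Lambda$, and define the following affine
functions of $x$:
\begin{equation*}
A_j=\sum_{i=1}^m\xi_{i,j}^0,\qquad C_j=\sum_{i=1}^m\chi_{i,j},\qquad
w_l=w^0+(\mass(\xi_i))_{i\in[m]}-\frac1\Lambda\sum_{j\le l}\sum_{i=1}^m\xi_{i,j}'.
\end{equation*}
For $l\in[L]$ consider the Huber function
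\begin{equation*}
H_l(w)=\max_{\abs{z}\le\kappa\Lambda t_l}\Big(\scal{z,w}-\frac{\abs{z}^2}{2\delta'}\Big).
\end{equation*}
It is convex and $\delta'$-smooth, it increases with $l$, and
$0\le H_l(w)\le\min\{\Lambda t_l\abs{w},\abs{w}^2\}$. Writing
$\hat w=w/\abs{w}$, we have
\begin{equation}
\label{eq:saturated}
\abs{w}\ge\kappa\Lambda t_l/\delta'\quad\Rightarrow\quad
\nabla H_l(w)=\kappa\Lambda t_l\,\hat w.
\end{equation}
The pieces are
\begin{align*}
g_l&=H_l(w_l)-\sum_{j=1}^L\pi_{l,j}A_j-\sqrt\zeta\,t_lC_l-\zeta\sum_{j=1}^{l-1}t_j^2N_j
\qquad(l\in[L]),\\
g_0&=(n_0-1/2)(\sigma+1)-C_0,\qquad\qquad g_{L+1}=\sigma C_0-3n\sigma^2,
\end{align*}
where
\begin{equation*}
\pi_{l,j}=\begin{cases}
(1-\kappa)t_j&\text{if }j\le l,\\
(1-\zeta^2)t_l&\text{if }j=l+1,\\
(1-2\zeta^2)t_l&\text{if }j>l+1.
\end{cases}
\end{equation*}
Let $\Theta$ be as in Fact~\ref{f:max}, with $M_0=\Lambda^4$,
$M_l=\Lambda^4t_l^2$ for $l\in[L]$, and $M_{L+1}=\Lambda^4\sigma^2$. We define
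\begin{equation}
\label{eq:f}
f=-\sigma C_0+\Theta(g_0,g_1,\dots,g_{L+1}).
\end{equation}

The following result is proved in Appendix~\ref{sec:app}.

\begin{proposition}
\label{p:trajectory}
For this instance, with serial uniform sampling, $\gamma_i=1$, and $x^0=0$, we
have $\norm{x^{n+1}-x^n}\ge t_L/2$ with probability $1-o(1)$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Fact~\ref{f:max}, $f$ is convex and differentiable. Changing one block by a
vector $v$ changes $w_l$ by at most
$(1+L/(\eta\Lambda^2))^{1/2}\norm{v}=(1+o(1))\norm{v}$. Hence, as a function of
one block, each $g_l$ is $(\delta'+o(1))$-smooth. It is also Lipschitz continuous,
with constant $G_l=O(\Lambda t_l)$ for $l\in[L]$, $G_0=1$, and $G_{L+1}=\sigma$.
By Fact~\ref{f:max}, $f$ satisfies the descent inequality in each block with
constant
\begin{equation*}
\delta'+o(1)+\sum_{l=0}^{L+1}\frac{G_l^2}{M_l}=\delta'+o(1)\le\delta.
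\end{equation*}
This proves S1.

For every $x$ we have
$f(x)\ge-\sigma C_0+g_{L+1}-M_{L+1}/2=-3n\sigma^2-M_{L+1}/2$. Let $z$ have
$\chi_{i,0}=4n\sigma/m$ for all $i$, and all other entries zero. At $z$ we have
$g_{L+1}=n\sigma^2$, while the other pieces are at most $\Lambda^2$. By
\eqref{eq:inactive}, the lower bound is attained at $z$, so $z$ minimizes $F$.
Moreover, $\norm{z}_\WW^2=16n^2\sigma^2$ and $0<F(0)-F(z)\le6n\sigma^2$. Since
$n\ge m$, it follows that $0<R^2=O(n^2\sigma^2)$.

On the other hand, Proposition~\ref{p:trajectory} gives
$\mathcal R_n=m\,\EE\norm{x^{n+1}-x^n}^2\ge m\,t_L^2/8$. The ratio
$t_L^2/\sigma^2$ is of order $m^{2\vartheta(1-2\mu)-2\mu}$, and the conclusion
follows from \eqref{eq:exponent}. \qed

\begin{remark}
The instance depends on $n$, as it must in view of the little-$o$ rate. It uses
constraints and a nonquadratic $f$. We do not know whether the exponent $\delta/2$
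is optimal for $h=0$. Nor do we claim that the powers of $m$ in the next section,
where $f$ is quadratic, are optimal.
\end{remark}

\section{Applications}
\label{sec:applications}

\subsection{The duality gap in regularized empirical risk minimization}

The Fenchel duality gap of \eqref{eq:problem} at the pair $(x,\nabla f(x))$ is
\begin{equation*}
G(x)=\sup_{y\in\dom h}\big(h(x)-h(y)+\scal{\nabla f(x),x-y}\big).
\end{equation*}

\begin{corollary}
\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\dom h$ has
diameter $B<+\infty$ in the norm $\norm{\cdot}_{\Gi}$. Then
\begin{equation*}
\EE[G(x^n)]\le\Delta_n+B\sqrt{2\Delta_n}=o(1/n).
\end{equation*}
\end{corollary}

\begin{proof}
By \eqref{eq:block}, $G(x^n)\le\sum_ie_i^n+B\norm{x^n-\bar x^{n+1}}_{\Gi}$. Since
$\dom h$ is bounded, $F$ has a minimizer. Now use Jensen's inequality and
Theorem~\ref{thm:main}\ref{main:iii}.
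\end{proof}

Consider
$\mathcal P(w)=\frac1m\sum_{i=1}^m\ell_i(\scal{a_i,w})+\frac\lambda2\norm{w}^2$,
where $0<\norm{a_i}\le1$ and the losses $\ell_i$ are convex and $1$-Lipschitz
continuous. The dual objective is
\begin{equation*}
F(x)=\frac\lambda2\norm{w(x)}^2+\frac1m\sum_{i=1}^m\ell_i^*(-x_i),\qquad
w(x)=\frac1{\lambda m}\sum_{i=1}^mx_ia_i,
\end{equation*}
and $G(x)=\mathcal P(w(x))+F(x)\ge\mathcal P(w(x))-\min\mathcal P$. Stochastic
dual coordinate ascent \cite{Sha13} is Algorithm~\ref{algo} with serial uniform
sampling and $\gamma_i=\lambda m^2/\norm{a_i}^2$. Here $\delta=1$, $D=m$, and
$B^2\le4/(\lambda m)$. Hence the mean duality gap of its last iterate is $o(1/n)$,
and \eqref{eq:last} gives
\begin{equation*}
\EE[G(x^n)]\le\frac{23\,m^{1/3}R}{\sqrt\lambda\,n}+\frac{64\,m^{5/3}R^2}{n^2}.
\end{equation*}
This requires neither smoothness of the losses nor an error bound condition.

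\subsection{The randomized Dykstra and Kaczmarz algorithms}

Let $S_1,\dots,S_m$ be closed convex subsets of a separable real Hilbert space,
with projectors $P_i$ and with $S=\bigcap_iS_i\neq\varnothing$. The randomized
version of Dykstra's algorithm \cite{Boy86} starts from a point $w^0$ and from
$x_1^0=\dots=x_m^0=0$. At each iteration it draws $i$ uniformly and sets
\begin{equation*}
w^{n+1}=P_i(w^n+x_i^n),\qquad x_i^{n+1}=w^n+x_i^n-w^{n+1},
\end{equation*}
leaving the other $x_j^n$ unchanged. For affine sets it reduces to the randomized
block Kaczmarz method $w^{n+1}=P_iw^n$.

\begin{corollary}
For every $n\in\N$,
\begin{equation*}
\frac1m\sum_{i=1}^m\EE[\dist^2(w^n,S_i)]\le
32\min\{n+1,m\}^{2/3}\,\frac{\dist^2(w^0,S)}{n+1},
\end{equation*}
and the left side is $o(1/n)$. If the sets are affine, the exponent $2/3$ can be
replaced by $1/2$.
\end{corollary}

\begin{proof}
The method is Algorithm~\ref{algo} with $\gamma_i=\nu_i=1$, applied to
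$f(x)=\norm{w^0-\sum_ix_i}^2/2$ and to the support functions $h_i$ of the sets
$S_i$. Here $w^n=w^0-\sum_ix_i^n$. For $z\in S$ we have
$F\ge\scal{w^0,z}-\norm{z}^2/2$, so $F(0)-\inf F\le\dist^2(w^0,S)/2$. Moreover,
$\bar x_i^{n+1}-x_i^n=w^n-P_i(w^n+x_i^n)$. The left side is therefore at most
$\rho_n\le2(F_n-F_{n+1})$. Apply Theorem~\ref{thm:main}\ref{main:i} with $k=0$,
and Theorem~\ref{thm:main}\ref{main:ii}. If $S_i$ is affine, take for $\HH_i$ the
orthogonal complement of $S_i-S_i$. On this space $h_i$ is linear and can be
absorbed into $f$.
\end{proof}

No constraint qualification is needed. For the Kaczmarz method, last-iterate
bounds of order $d/n$ in dimension $d$ are known \cite{Evr22}. So are bounds of
order $n^{-1/2}$ \cite{Att25} and $n^{-3/4}$ \cite{Der26}, which depend on neither
$d$ nor $m$. Our bound $O(\sqrt m/n)$ holds in any dimension and for blocks of any
rank. It improves on $n^{-3/4}$ when $n$ is large compared with $m^2$.

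\appendix

\section{Proof of Proposition~\ref{p:trajectory}}
\label{sec:app}

We denote by $\lambda_0(x),\dots,\lambda_{L+1}(x)$ the weights of the pieces in
\eqref{eq:f}, so that $\nabla f=-\sigma\nabla C_0+\sum_l\lambda_l\nabla g_l$.

While $\lambda_0=1$, an iteration increases $C_0$ by $\sigma+1$ and leaves
$g_1,\dots,g_L$ unchanged. After fewer than $n_0$ such iterations we have
$g_0\ge\sigma/2$, $g_l\le\Lambda^2$ for $l\in[L]$, and $g_{L+1}\le-n\sigma^2$. By
\eqref{eq:inactive}, $\lambda_0=1$ at $x^0,\dots,x^{n_0-1}$.

From now on, \emph{time} $k\in\{0,\dots,K\}$ refers to the point $x^{n_0+k}$.
\emph{Step} $k$ is the iteration that starts at this point, and $i_k$ is the block
it selects. Step $k$ is a \emph{repeat} if $i_k\in\{i_0,\dots,i_{k-1}\}$.
Otherwise it is \emph{fresh}, and then $\xi_{i_k}=0$ before the step.

\subsection{A likely event}

With probability $1-o(1)$, the following hold for the steps $0,\dots,K$.
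\begin{enumerate}[{\rm E1}]
\item No block is selected more than $q$ times.
\item Any $\lceil m^{\mu/2}\rceil$ consecutive steps contain at most $q$ repeats.
Consequently, any $s$ consecutive steps contain at most $q(1+sm^{-\mu/2})$
repeats.
\item At every time $k$ and for all $l\in[L]$, we have
$\abs{(w_l)_{i_k}}\le m^{-\mu/3}\abs{w_l}$.
\end{enumerate}
Indeed, given the past, a step is a repeat with probability at most
$K/m=O(m^{-\mu})$. Union bounds show that E1 and E2 fail with probabilities
$O(m^{1-q\mu})$ and $O(m^{1-q\mu/2})$. A vector $w$ has at most $m^{2\mu/3}$
entries larger than $m^{-\mu/3}\abs{w}$ in absolute value, so E3 fails with
probability $O(Lm^{-\mu/3})$. The rest of the proof is deterministic and assumes
E1--E3.

\subsection{Induction along the trajectory}

Let $\tau_l$ be the first time at which $\lambda_l>0$. The \emph{stage} of time
$k$ is $l(k)=\max\{l\in[L]\,\vert\,\tau_l\le k\}$. We call time $k$ \emph{regular}
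if all its positive weights have indices in $\{l(k)-1,l(k)\}\cap[L]$. Set
\begin{equation*}
X_l=\sqrt\zeta\,t_lC_l-\zeta t_l^2N_l.
\end{equation*}
Each step increases $X_l$ by $\lambda_l\zeta t_l^2$. Suppose that all slots and
all clocks $C_j$ of index larger than $l$ vanish. Then the definitions give
\begin{equation}
\label{eq:future}
X_j\le g_{j+1}-g_j=X_j+H_{j+1}(w_l)-H_j(w_l)\le X_j+\abs{w_l}^2
\qquad(l\le j<L).
\end{equation}

We prove the following statements by induction on $k\le K$.
\begin{enumerate}[{\rm I1}]
\item All times up to $k$ are regular, and the stage increases by at most one per
step.
\item If $r\le k$ and $r\ge\tau_{l(r)}+\Lambda^5$, then $\lambda_{l(r)}=1$ at time
$r$.
\item For $1\le j<l(k)$ we have $\abs{\tau_{j+1}-\tau_j-N_j}\le2\Lambda^5$.
Moreover, $\abs{w_j}\le17\Lambda t_j$ and $X_j\ge-2\Lambda^4t_j^2$ at time
$\tau_{j+1}$.
\end{enumerate}
At time $0$ we have $g_1\ge0$, $g_0\le-\sigma/2$, and $g_{L+1}\le-n\sigma^2$.
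Together with \eqref{eq:future} and \eqref{eq:inactive}, this gives $\lambda_1=1$,
so I1--I3 hold for $k=0$. Assume now that they hold for $k-1$.

\paragraph{Part 1: a single step.}
Consider a step $r<k$. Write $l=l(r)$, $t=t_l$, and $\lambda=\lambda_l$, and
suppose that at time $r$
\begin{equation}
\label{eq:sat}
\abs{w_j}\ge\kappa\Lambda t/\delta'\quad\text{for all }j\in[L].
\end{equation}
Part 2 derives \eqref{eq:sat} from the conclusions of Part 1 for the earlier
steps, so the two parts are proved together by induction on $r$. Let $\xi$ and
$\xi^+$ be the values of $\xi_{i_r}$ before and after the step, and let
$d=\mass(\xi^+)-\mass(\xi)$. Each nonzero slot of $\xi^+$ is a positive multiple
of a generator $\omega_j(v)$, which we call \emph{used}. We claim the following.
\begin{enumerate}[(a)]
\item $(1-2\zeta)t\le d\le(1+\zeta)t$.
\item Only generators in the slots $l-1$ and $l$ are used.
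\item If $\omega_{l-1}(v)$ is used, then $\lambda\le1/4$ and
$\scal{\hat w_{l-1},v}\ge1/2$.
\item If $\lambda=1$ and $\omega_l(v)$ is used, then $\scal{\hat w_l,v}\ge1/2$.
\end{enumerate}

Let $\varphi(\omega)$ be minus the derivative of $f$ along the generator $\omega$
in block $i_r$. By \eqref{eq:saturated} and E3,
\begin{equation*}
\varphi=\lambda\varphi_l+(1-\lambda)\varphi_{l-1}+o(t),\qquad
\varphi_p(\omega_j(v))=\pi_{p,j}+\kappa t_p\scal{\hat w_p,v}\mathbf 1_{\{j\le p\}}.
\end{equation*}
The term $o(t)$ is the same for all generators. If $l=1$, then $\lambda=1$ and
$\varphi_{l-1}$ is absent. The optimality condition for the projection onto
$\mathcal K$ is
\begin{equation}
\label{eq:kkt}
d+\eta\scal{\xi^+-\xi,\omega}\ge\varphi(\omega)\quad
\text{for every generator }\omega,\text{ with equality if }\omega\text{ is used}.
\end{equation}
By E1 and (a) for the earlier steps, $\mass(\xi)\le2(q-1)t$. Since
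$\varphi\le t+o(t)$, the equality case gives
$d\le t+o(t)+2\eta\mass(\xi)\le(1+\zeta)t$. (If $\xi^+=0$, this bound is trivial.)
Hence $\mass(\xi^+)\le2qt$, and the term involving $\eta$ in \eqref{eq:kkt} is at
most $4q\eta t=\zeta^2t/8$ in absolute value.

The generator $\omega_*=\omega_l(\hat w_l)$ satisfies $\varphi_l(\omega_*)=t$ and
$\varphi_{l-1}(\omega_*)=(1-\zeta^2)t_{l-1}=(1-\zeta)t$. Inserting it in
\eqref{eq:kkt} completes the proof of (a). It also shows that every used generator
$\omega$ satisfies
\begin{equation}
\label{eq:loss}
\lambda\,Q_l(\omega)+(1-\lambda)\,Q_{l-1}(\omega)\le\frac{\zeta^2}{2},
\qquad\text{where }\
Q_p(\omega)=\frac{\varphi_p(\omega_*)-\varphi_p(\omega)}{t_{l-1}}.
\end{equation}
For $\omega=\omega_j(v)$, the definition of $\pi$ and \eqref{eq:zeta} give the
following lower bounds:
\begin{equation*}
\begin{array}{c|cccc}
&j<l-1&j=l-1&j=l&j>l\\\hline
Q_l&(1-\kappa)\zeta&(1-\kappa)\zeta&\kappa(1-\scal{\hat w_l,v})&\zeta^2\\
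Q_{l-1}&\zeta^2&\kappa(1-\scal{\hat w_{l-1},v})-\zeta^2&0&\zeta^2
\end{array}
\end{equation*}
The first and last columns contradict \eqref{eq:loss}, which proves (b). The
second column gives
$\lambda(1-\kappa)\zeta+(1-\lambda)\kappa(1-\scal{\hat w_{l-1},v})\le2\zeta^2$,
which proves (c). The third column proves (d).

We record the effect of the step on $w_j$. Every step moves $w_j$ by at most
$d+4qt/\Lambda\le3t$. A fresh step gives
\begin{equation}
\label{eq:fresh}
w_j^+=w_j+d\,(\mathbf e_{i_r}-\bar v/\Lambda),\qquad\abs{\bar v}\le1,
\end{equation}
where $\mathbf e_i$ is the $i$-th basis vector of $\R^m$ and
$d\,\bar v=\sum_{p\le j}(\xi^+)_p'$.

\paragraph{Part 2: proof of \eqref{eq:sat}.}
Fix $j$, and call a time $r$ \emph{low} if $\abs{w_j}<\varrho\Lambda t_{l(r)}$ at
that time. Time $0$ is not low. By \eqref{eq:fresh}, E3, and \eqref{eq:zeta}, a
fresh step from a low time increases $\abs{w_j}^2$ by at least
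\begin{equation*}
d^2(1-1/\Lambda)^2-2d\varrho\Lambda t\,(1/\Lambda+m^{-\mu/3})\ge c_1t^2,
\end{equation*}
where $c_1>0$ is a constant. A repeat from a low time decreases $\abs{w_j}^2$ by
at most $O(\Lambda t^2)$. By I3 and E2, a window of $O(\Lambda^3)$ steps meets at
most two stages and contains at most $q$ repeats. Since
$\abs{w_j}^2\le\Lambda^2t^2$ at low times, there cannot be $\Lambda^3$ consecutive
low times. Going back from a low time $r$ to the last time that was not low, we
obtain
\begin{equation*}
\abs{w_j}\ge\Big(\frac{\varrho\Lambda}{1+\zeta}-3(q+1)\Big)t_{l(r)}
\ge\frac{\kappa\Lambda t_{l(r)}}{\delta'}.
\end{equation*}
At a time that is not low, \eqref{eq:sat} is immediate. Thus (a)--(d) hold for all
steps $r<k$.

\medskip
In the remaining parts, $l=l(k-1)$, $t=t_l$, and $s=k-\tau_l$, and functions are
evaluated at time $k$ unless stated otherwise. By I1 and (b), all slots and clocks
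of index larger than $l$ vanish. We also have
\begin{equation}
\label{eq:length}
s\le N_l+2\Lambda^5.
\end{equation}
For $l=L$ this follows from I3 and $k\le K$. For $l<L$, suppose that it fails. At
time $k-1$, I2 then gives $\lambda_l=1$ and
$X_l\ge\zeta t^2(\Lambda^5-2)\ge M_{l+1}$. This contradicts \eqref{eq:future} and
\eqref{eq:inactive}.

\paragraph{Part 3: the Huber terms of earlier pieces are negligible.}
Let $1\le j<l$ and $\mathcal E_j=\sum_{r=\tau_{j+1}}^{k-1}t_{l(r)}^2$. By (b) and
(c), every fresh step $r\ge\tau_{j+1}$ has $\scal{w_j,\bar v}\ge0$ in
\eqref{eq:fresh}. By E3, such a step satisfies
\begin{equation*}
\abs{w_j^+}^2\le\big(\abs{w_j}+2m^{-\mu/3}t_{l(r)}\big)^2+8t_{l(r)}^2.
\end{equation*}
We iterate this bound, starting from I3. With sums over $\tau_{j+1}\le r<k$, we get
\begin{equation*}
\abs{w_j}\le17\Lambda t_j+\sqrt{8\mathcal E_j}+2m^{-\mu/3}\sum_rt_{l(r)}
+3\sum_{r\text{ repeat}}t_{l(r)}.
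\end{equation*}
Applying E2 in each stage gives
$\sum_{r\text{ repeat}}t_{l(r)}^2\le O(t^2)+qm^{-\mu/2}\mathcal E_j$. Moreover,
$t_j\le t_{l(r)}$ and
$\Lambda t_j\sqrt{\mathcal E_j}\le\mathcal E_j/\Lambda+\Lambda^3t^2$. Therefore
\begin{equation}
\label{eq:huber}
H_j(w_j)\le\Lambda t_j\abs{w_j}\le o(\mathcal E_j)+O(\Lambda^3t^2).
\end{equation}

\paragraph{Part 4: the transition is short.}
Suppose that $l\ge2$. Then
\begin{equation*}
g_l-g_{l-1}=H_l(w_l)-H_{l-1}(w_{l-1})+(\kappa-\zeta)\,tA_l
+\big(X_{l-1}-\sqrt\zeta\,tC_l\big).
\end{equation*}
Among the $s$ steps made in stage $l$, let $s'$ be the number with
$\lambda_l\le1/4$, and let $s''=s-s'$. By I3, the last bracket is at least
$-2\Lambda^4t^2$ at time $\tau_l$. Each step changes it by
$\zeta((1-\lambda_l)t_{l-1}^2-\lambda_lt^2)$. This change is at least
$\zeta t^2/4$ if $\lambda_l\le1/4$, and at least $-\zeta t^2$ in any case. By
(a)--(c) and E2,
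\begin{equation*}
A_l\ge(1-2\zeta)\,ts''-O(t)(1+sm^{-\mu/2}).
\end{equation*}
We have $(\kappa-\zeta)(1-2\zeta)-\zeta\ge\zeta/4$ and $\mathcal E_{l-1}=st^2$. So
\eqref{eq:huber} gives
\begin{equation*}
g_l-g_{l-1}\ge\big(\zeta/4-o(1)\big)st^2-O(\Lambda^4t^2).
\end{equation*}
By \eqref{eq:inactive}, $\lambda_{l-1}=0$ at time $k$ whenever $s\ge\Lambda^5$.

\paragraph{Part 5: older pieces stay inactive.}
Let $1\le j\le l-2$, and let $s_p$ be the number of steps made in stage $p$ before
time $k$. We first show that, for $p\in[l]$,
\begin{equation}
\label{eq:massest}
\abs{A_p-t_ps_p}\le3\zeta t_ps_p+O(\Lambda^5t_p).
\end{equation}
A fresh step with $\lambda_p=1$ adds to $A_p$ the amount $d$ in (a). By I2 and
(b), only $O(\Lambda^5)$ other fresh steps change $A_p$. Each of those steps, and
each repeat after time $\tau_p$, changes $A_p$ by $O(t_p)$. Indeed, slot $p$ of a
block never carries mass larger than $2qt_{p+1}$. Finally, I3 and
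\eqref{eq:length} give $k-\tau_p=O(s_p)$, so there are $O(1+s_pm^{-\mu/2})$ such
repeats. This proves \eqref{eq:massest}.

Now we have
\begin{equation*}
g_l-g_j=H_l(w_l)-H_j(w_j)+\sum_{p=j+1}^l\big(\pi_{j,p}-(1-\kappa)t_p\big)A_p
+X_j-\sqrt\zeta\,tC_l-\zeta\sum_{p=j+1}^{l-1}t_p^2N_p.
\end{equation*}
Here $\pi_{j,p}\ge(1-2\zeta^2)t_j$, the coefficient of $A_p$ is at most $t_p$ in
absolute value, and $\sqrt\zeta\,tC_l\le\zeta t^2s$. Using I3, \eqref{eq:huber},
and \eqref{eq:massest}, we obtain
\begin{equation*}
g_l-g_j\ge\sum_{p=j+1}^ls_pt_p\big(t_j-(1-\kappa+6\zeta)t_p\big)
+\big(\zeta-o(1)\big)\mathcal E_j-O(\Lambda^5t^2).
\end{equation*}
Consider the numbers $N_pt_p(t_j-(1-\kappa+6\zeta)t_p)$ for all integers $p>j$.
They are first nonnegative and then negative, and their sum is nonnegative by
\eqref{eq:series}. Hence every partial sum is nonnegative, even if only a fraction
of its last term is included. By I3 and \eqref{eq:length}, the sum in the last
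display is therefore at least $-O(\Lambda^5t^2)$. Since
$\mathcal E_j\ge m^\mu t^2/4$, we conclude that $g_l-g_j\ge M_l$, and so
$\lambda_j=0$.

It remains to treat $g_0$ and $g_{L+1}$. Since $t_1=1$ and
$\sum_pN_pt_p^2=O(N_1)$, we have $t^2\le\sum_{r<k}t_{l(r)}^2=O(k)$. Then
\eqref{eq:massest} gives $g_l-M_l\ge-O(\Lambda^5k)$. On the other hand,
$g_0\le-\sigma k$ and $g_{L+1}\le-n\sigma^2$. Hence $\lambda_0=\lambda_{L+1}=0$.

\paragraph{Part 6: the next piece enters on time.}
At time $\tau_l$ we have $\abs{w_l}\le17\Lambda t$. For $l\ge2$ this follows from
I3, because slot $l$ is empty at that time. Hence $\abs{w_l}\le4\Lambda^5t$ during
the first $\lceil\Lambda^5\rceil$ steps of the stage. Afterwards $\lambda_l=1$ by
I2. Then (d), \eqref{eq:fresh}, and E3 show that a fresh step satisfies
\begin{equation*}
\abs{w_l^+}^2\le\abs{w_l}^2-\frac{d\,\abs{w_l}}{2\Lambda}+2d^2.
\end{equation*}
If $\abs{w_l}\ge16\Lambda t$, such a step decreases $\abs{w_l}$ by at least
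$t/(16\Lambda)$. By E2, a stay above the level $16\Lambda t$ thus lasts
$O(\Lambda^6)$ steps and contains at most $q$ repeats. A stay that begins by
crossing this level exceeds it by at most $3(q+1)t$. It follows that
$\abs{w_l}\le5\Lambda^5t$ at time $k$, and that $\abs{w_l}\le17\Lambda t$ if
$s\ge\Lambda^7$.

For $l<j<L$ we have $X_j=-\zeta t_j^2N_j$, so \eqref{eq:future} and
\eqref{eq:inactive} give $\lambda_{j+1}=0$. Suppose first that $l=L$ or
$\lambda_{l+1}=0$. Then Parts 4 and 5 show that I1--I3 hold for $k$.

Otherwise, $k=\tau_{l+1}$, and \eqref{eq:inactive} and \eqref{eq:future} give
\begin{equation*}
\zeta t^2(s-N_l)\ge X_l>-M_l-\abs{w_l}^2.
\end{equation*}
The bound $\abs{w_l}\le5\Lambda^5t$ now implies $s\ge N_l/2\ge\Lambda^7$.
Therefore $\abs{w_l}\le17\Lambda t$, and the same inequality gives
$X_l\ge-2\Lambda^4t^2$ and $s\ge N_l-2\Lambda^5$. Together with
\eqref{eq:length}, this is I3. By Parts 4 and 5, only $\lambda_l$ and
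$\lambda_{l+1}$ can be positive, so I1 and I2 hold as well. The induction is
complete.

\paragraph{Conclusion.}
If $l(K-1)<L$, then I3 and \eqref{eq:length} give
$K\le\sum_{j<L}(N_j+2\Lambda^5)$. This contradicts the definition of $K$, because
$N_L\ge m^\mu$. Hence $l(K)=L$. Time $K$ is regular, so Parts 1 and 2 apply to
step $K$. By (a),
\begin{equation*}
\norm{x^{n+1}-x^n}\ge d\ge(1-2\zeta)\,t_L\ge t_L/2.
\end{equation*}
This proves Proposition~\ref{p:trajectory}. \qed

\end{document}
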